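# Optimizing Cost Adjustment in Games with Joint Projects and Shared Facilities: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost adjustment stabilizes the grand coalition of a cooperative game by changing its cost coefficients as little as possible. Liu, Qi, and Xu (2024) proved that the resulting inverse optimization problem is NP-hard in general and polynomially solvable for two particular games. We determine the boundary between these outcomes for a broad class that contains both games. Each player selects a binary plan, and the plans are coupled through joint projects and shared facilities. Any number of players may share a project or facility, and opening costs must remain nonnegative. For every fixed family of plan sets, the complexity is decided by three patterns on the edges of their convex hulls. If none of three specified pairs of patterns occurs, one linear program gives the optimal adjustment. Its size is polynomial when the convex hulls are given by inequalities. Otherwise, it is NP-hard to distinguish games that need no adjustment from games that need an adjustment of at least a constant fraction of the $L_1$ norm of the cost vector. This holds with unit penalties and linearly bounded integer costs, even when the desired cooperation scheme is already optimal. For unrestricted integer minimization games, we also show that deciding feasibility is coNP-hard with a single binary variable.

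**Keywords:** cooperative game • cost adjustment • inverse optimization • integer minimization game • complexity dichotomy • hardness of approximation

## 1. Introduction

A group of decision makers can often reduce its total cost by acting together. The cooperation is stable if this cost can be divided so that no subgroup would pay less on its own, that is, if the game has a nonempty core. Games defined by integer programs frequently fail this test.

Liu et al. (2024) proposed to repair such a game by *cost adjustment*. An outside authority changes the existing cost coefficients so that the core becomes nonempty, a prescribed solution becomes optimal, and the total cost lies in a prescribed range. Finding the smallest such change is their *constrained inverse optimization problem* (CIOP). Their Theorem 1 states that the CIOP is NP-hard in general. Their Theorems 6 and 7 solve it in polynomial time for the weighted matching (WM) game and the uncapacitated facility location (UFL) game.

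These results leave open which features of a game make cost adjustment hard. The difficulty of the underlying integer program does not decide the matter, because facility location is itself NP-hard. We answer the question for games whose players interact through *projects*, which require all their participants, and *facilities*, which any number of players can use once they are open.

### 1.1. Motivating Example

Consider a location game with two kinds of customers. A customer of the first kind needs one of two given sites, and a customer of the second kind needs both of two given sites. The problem of the grand coalition contains vertex cover. It is also NP-hard to decide whether some coalition objects to a given cost allocation. Nevertheless, our results give the optimal cost adjustment in polynomial time.

Now allow a customer of the second kind to go without service. If only such customers are present, the problem remains polynomial. If customers of the first kind are present as well, it becomes NP-hard even to approximate.

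In the last game, one customer treats two sites as substitutes, while another has an optional use for one site that depends on a second site being open. We call these features a *conflict* and a *link*. Together with a third feature, which connects projects to facilities, they account for all the hardness in our class.

### 1.2. Cost Adjustment and Computational Complexity

Three lines of work are relevant.

The first concerns inverse optimization. Under the $L_1$ norm, the inverse of a polynomially solvable problem with a linear objective is polynomially solvable (Ahuja and Orlin 2001). For mixed integer programs, its decision version is coNP-complete (Bulut and Ralphs 2021). These problems have no balancedness constraint. The hardness proof of Liu et al. (2024) includes that constraint, but it starts from PARTITION and therefore does not give strong NP-hardness.

The second concerns the core. Testing its nonemptiness is hard for many compactly described games (Deng and Papadimitriou 1994, Greco et al. 2011). Closest to our hardness result, Benedek et al. (2023) prove coNP-hardness for unit-weight $b$-matching games with $b\le3$, whereas $b\le2$ is polynomial (Biró et al. 2018). Because an optimal $b$-matching is easy to find, their theorem already implies, for that game, that testing whether any adjustment is needed is strongly coNP-hard when an optimal scheme is given. What is new here is the classification and the constant additive gap. Lee et al. (2026) study stability for games with pooled integer programs, but they optimize over coalition structures and leave the costs fixed.

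The third concerns games whose core is described by a linear relaxation. Examples are packing and covering games (Deng et al. 1999) and facility location games (Goemans and Skutella 2004). Caprara and Letchford (2010) give a general polyhedral framework, and Du et al. (2026) give extensions to nonlinear objectives. Our positive result belongs to this line. Within our class it also has a converse: outside the cases solved by our relaxation, no polynomial algorithm exists unless P = NP.

Classifying problems by their permitted local constraints goes back to Schaefer (1978). Thapper and Živný (2016) proved a dichotomy between linear programming and NP-hardness for finite-valued constraint satisfaction. Those theorems concern forward problems, and the UFL game shows that the boundary for cost adjustment is different.

### 1.3. Contributions, Results, and Organization

Let $\Gamma$ be the family of plan sets that players may have. Definition 2 gives an explicit condition under which we call $\Gamma$ *obstructed*. Opening costs are kept nonnegative, and the number of players that share an item is unrestricted.

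First, we prove hardness for *every* obstructed family (Theorem 1). For some constant $\gamma>0$, it is NP-hard to distinguish a minimum adjustment of zero from one of at least $\gamma\|c\|_1$, where $c$ is the original cost vector. The desired scheme in our instances is optimal for $c$, so $c$ can be infeasible only because its core is empty.

Second, we solve the CIOP by one linear program for *every* other family (Theorem 2). Its size is polynomial in the inequality descriptions of the plan sets. Coefficients may also be frozen or confined to ranges, a variant that Liu et al. (2024) raise for future research. The two theorems together form our main result, the dichotomy in Theorem 3.

Third, we show that for unrestricted integer minimization games, even feasibility is coNP-hard with one binary variable (Theorem 4).

Section 2 introduces the model. Section 3 establishes the results, Section 4 applies them, and Section 5 concludes. The lemmas are proved in the appendix.

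## 2. Formulation for Games with Projects and Facilities

### 2.1. Preliminaries: Integer Minimization Games and the CIOP

Let $N=\{1,\dots,n\}$ be the set of players. A coalition is a nonempty set $S\subseteq N$, and $y(S)$ is its incidence vector. An *integer minimization (IM) game* (Caprara and Letchford 2010) has coalition costs
$$\pi(S;c)=\min\{c^Tx:x\in X(S)\},\qquad X(S)=\{x\in\mathbb Z^q:Ax\ge By(S)+E\},$$
where each $X(S)$ is finite and nonempty. Write $\alpha(S)=\sum_{j\in S}\alpha_j$. The core consists of all $\alpha\in\mathbb R^n$ with $\alpha(N)=\pi(N;c)$ and $\alpha(S)\le\pi(S;c)$ for every coalition $S$.

Given a scheme $x^0\in X(N)$, penalties $\omega\ge0$, and a range $[l,u]$, the CIOP is
$$\mathrm{OPT}=\min_d\Big\{\sum_{i=1}^q\omega_i|d_i-c_i|:\ \mathrm{Core}(N,\pi(\cdot;d))\neq\emptyset,\ \ d^Tx^0=\pi(N;d)\in[l,u]\Big\}.\tag{1}$$

We say that $d$ *stabilizes* $x^0$ if some $\alpha$ satisfies
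$$\alpha(N)=d^Tx^0,\qquad \alpha(S)\le d^Tx\quad\text{for all coalitions }S\text{ and all }x\in X(S).\tag{2}$$
The inequalities for $S=N$ make $x^0$ optimal. Hence $d$ is feasible in (1) exactly when it stabilizes $x^0$ and $l\le d^Tx^0\le u$.

A *cover* is a finite list of solutions $x^\nu\in X(S_\nu)$ with weights $\lambda_\nu\ge0$ such that $\sum_\nu\lambda_\nu y(S_\nu)=\mathbf 1$. Its *aggregate* is $\bar x=\sum_\nu\lambda_\nu x^\nu$. The following is a form of the theorem of Bondareva (1963) and Shapley (1967).

**Lemma 1.** *A vector $d$ stabilizes $x^0$ if and only if $d^Tx^0\le d^T\bar x$ for every aggregate $\bar x$.*

### 2.2. Formulation: Games Built from Player Types

A *type* is a set $M$ of binary vectors, called *plans*, on a finite set of coordinates, called *slots*. Each slot is labeled as a project slot, a facility slot, or a private slot. We identify a plan with its support. We require that some plan contain no project slot, so that a player can always act alone.

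**Definition 1.** Let $\Gamma$ be a finite or infinite family of types. A *$\Gamma$-game* has a finite set of *items*, each of which is a project or a facility. Each player $j$ has a type $M_j\in\Gamma$. Its project slots are assigned to distinct projects and its facility slots to distinct facilities, and we name these slots after their items. Every project is assigned to at least one player; these players are its *participants*. With variables $x=(z,p)$ and costs $c=(f,r)$,
$$
\begin{aligned}
\pi(S;c)=\min\ &\sum_i f_iz_i+\sum_{j\in N}r_j^Tp_j\\
\text{s.t. }\ &p_j\in M_j\ \ (j\in S),\qquad p_j=0\ \ (j\notin S),\\
&p_{ji}=z_i\quad\text{for every player }j\text{ and project }i\text{ of }j,\\
&p_{ji}\le z_i\quad\text{for every player }j\text{ and facility }i\text{ of }j,\\
&z_i\in\{0,1\}\quad\text{for every item }i.
\end{aligned}\tag{3}
$$

The input contains a description $\operatorname{conv}M_j=\{p:A_jp\ge B_j\}$ for each player. This is no restriction when $\Gamma$ is finite. The first constraint of (3) says that $p_j$ is binary and $A_jp_j\ge B_jy_j(S)$. Thus a $\Gamma$-game is an IM game.

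In a $\Gamma$-game, we require the opening costs of facilities to be nonnegative before and after adjustment. The linear program of Liu et al. (2024) for the UFL game imposes the same restriction on adjusted costs through their constraint (22f). All other costs may have either sign.

The restricted problem is still an instance of (1). To see this, add a player $0$ with no slots. Every core allocation then has $0\le\alpha_0\le\sum_i\min\{d_i,0\}$, where the sum is over facilities. This forces nonnegative opening costs and $\alpha_0=0$, and it has no other effect.

**Definition 2.** Let $p,p'$ be adjacent vertices of $\operatorname{conv}M$ for some $M\in\Gamma$, and let $a,b$ be distinct nonprivate slots. They form

- a *conflict* if $a\in p\setminus p'$ and $b\in p'\setminus p$. It is a *project conflict* if both are project slots, a *facility conflict* if both are facility slots, and a *mixed conflict* otherwise;
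- a *link* if $a\in p\setminus p'$, $b\in p$, and $b$ is a facility slot or belongs to $p'$. It is a *project link* or a *facility link* according to the label of $a$;
- a *bridge* if $a$ is a project slot, $b$ is a facility slot, and $a,b\in p\setminus p'$.

The family $\Gamma$ is *obstructed* if it has at least one of the following:

- (O1) a project conflict and a project link;
- (O2) a facility conflict and a facility link;
- (O3) a conflict of any kind and a bridge.

The two patterns may occur in different types. Note that every bridge is a project link.

## 3. Classifying the CIOP

### 3.1. Complexity Result

Fix an obstructed family $\Gamma$. We use the following consequence of Papadimitriou and Yannakakis (1991) and Arora et al. (1998), in which $\operatorname{ind}(G)$ is the independence number.

> There are constants $\Delta$ and $\varepsilon>0$ for which the following is NP-hard. Given a graph $G$ with $m$ vertices and maximum degree at most $\Delta$, and an integer $1\le k\le m$, distinguish $\operatorname{ind}(G)\le k$ from $\operatorname{ind}(G)\ge k+\varepsilon m$.

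We specify the costs and a candidate allocation together. Each player receives an integer affine *price* $g_j(p)=r_j^Tp-\alpha_j$, which defines both $r_j$ and $\alpha_j$. The *net cost* of $x\in X(S)$ is
$$c^Tx-\alpha(S)=\sum_i f_iz_i+\sum_{j\in S}g_j(p_j).$$

A *gadget* consists of one or two players attached to two *terminal* items. Its other items have cost zero and appear nowhere else. A *state* of a gadget specifies its active players, their plans, and the values of its items, subject to the constraints of (3) for all its players. The cost of a state is the sum of the prices of the active players. A state is *full* if all players are active. In the *idle* state, no player is active and all variables are zero.

**Lemma 2.** *At least one of the following two collections of gadgets can be built from $\Gamma$, for all integer parameters $\rho,L\ge0$.*

- *Project case: Reward, Exclude, and Choose, where $v,v'$ are projects.*
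- *Facility case: Reward and Serve, where $v,v'$ are facilities.*

*Whether $t$ is a project or a facility depends only on $\Gamma$. The coefficients of the prices in a gadget are at most a constant times its largest parameter in absolute value. The gadgets have these properties.*

1. $\mathrm{Reward}(t,v;\rho)$. *Every state costs at least $-\rho z_tz_v$. If $z_t=1$, a full state attains this bound for each value of $z_v$.*
2. $\mathrm{Exclude}(v,v';L)$. *Every state costs at least $Lz_vz_{v'}$. Whenever $z_vz_{v'}=0$, some full state costs $0$.*
3. $\mathrm{Choose}(v,v';L)$. *Every state costs at least $0$. Whenever $z_v\ne z_{v'}$, some full state costs $0$. If $z_v=z_{v'}$, every full state costs at least $L$.*
4. $\mathrm{Serve}(v,v';\rho,L)$, *for $L\ge\rho$. Every state costs at least $-\rho\max\{z_v,z_{v'}\}$. Whenever the maximum is $1$, some full state costs $-\rho$. If it is $0$, every full state costs at least $L-\rho$.*

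Let $H$ be the graph $G$ with a new vertex $s$ joined to all other vertices. Set $w_s=k$ and $w_v=1$ for $v\in V(G)$. For $U\subseteq V(H)$, let $E[U]$ be the set of edges of $H$ inside $U$, and define
$$\varphi(U)=k-w(U)+|E[U]|.$$
If $s\in U$, every other vertex of $U$ contributes an edge to $s$. If $s\notin U$, deleting one end of each edge in $E[U]$ leaves an independent set of $G$. Therefore
$$\varphi(U)\ge0\ \text{ if }s\in U,\qquad \varphi(U)\ge k-\operatorname{ind}(G)\ \text{ if }s\notin U.\tag{4}$$

Our game has two parts, listed in Table 1. The *main part* has an item for each vertex of $H$ and a further item $t$. The *triangle* has items $s,s',s''$. The parts share only the item $s$, whose cost is the sum of its costs in the two parts. The triangle adapts the familiar three-player game with an empty core. It lets a cover profit from a large independent set while preventing the grand coalition from doing so.

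**Table 1.** The instance constructed from $(G,k)$

| | Project case | Facility case |
|---|---|---|
| Main part: cost of $t$ | $k$ | $\lvert E(G)\rvert$ |
| Main part: cost of $v\in V(H)$ | $0$ | $w_v+\deg_H(v)$ |
| Gadget for each $v\in V(H)$ | Reward$(t,v;w_v)$ | Reward$(t,v;\deg_H(v))$ |
| Gadget for each $vv'\in E(H)$ | Exclude$(v,v';1)$ | Serve$(v,v';1,1)$ |
| Triangle: costs of $s,s',s''$ | $0,\ 0,\ 0$ | $2m,\ m,\ m$ |
| Gadgets on $ss'$ and $ss''$ | Choose$(\cdot,\cdot;m)$ | Serve$(\cdot,\cdot;m,m)$ |
| Gadget on $s's''$ | Exclude$(s',s'';m)$ | Serve$(s',s'';0,m)$ |
| Selected set $U\subseteq V(H)$ | $\{v:z_v=1\}$ | $\{v:z_v=0\}$ |

A state of a part consists of consistent states of its gadgets, and its net cost includes the item costs of that part. Solutions of coalitions correspond to pairs of states that agree on $z_s$ and have at least one active player. The net costs of the two states add.

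**Lemma 3.** *In both cases, the following hold.*

(i) *Every state of the main part has net cost at least $z_t\varphi(U)$. Every independent set $U$ of $H$ is selected by a full state of net cost $k-w(U)$.*

(ii) *Every state of the triangle has nonnegative net cost. If $s$ is selected, some full state has net cost $0$. If $s$ is not selected, every full state has net cost at least $m$.*

(iii) *For each $i\in\{s,s',s''\}$, the triangle has a state $\tau_i$ of net cost $0$ in which $i$ is the only one of these three items with value $1$, the two gadgets at $i$ are full, and the third is idle.*

Let $x^0$ combine the full state in (i) for $U=\{s\}$ with the full state of net cost zero in (ii). Then $x^0\in X(N)$ and $c^Tx^0=\alpha(N)$.

**Lemma 4.** *The scheme $x^0$ is optimal for $\pi(N;c)$. If $\operatorname{ind}(G)\le k$, then $c$ stabilizes $x^0$. If $\operatorname{ind}(G)\ge k+\varepsilon m$, then every $d$ that stabilizes $x^0$ satisfies $\|d-c\|_1\ge\varepsilon m/4$.*

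The construction takes polynomial time. The graph $H$ has $O(m)$ edges, and the item costs and gadget parameters in Table 1 sum to $O(m)$. Hence $n=\Theta(m)$ and $\|c\|_1\le Cm$ for a constant $C$ that depends only on $\Gamma$. Taking $\gamma=\varepsilon/(4C)$ in Lemma 4 proves our first theorem.

**Theorem 1.** *For every obstructed family $\Gamma$, there is a constant $\gamma>0$ such that it is NP-hard to distinguish between*
$$\mathrm{OPT}=0\qquad\text{and}\qquad\mathrm{OPT}\ge\gamma\|c\|_1>0$$
*for the CIOP on $\Gamma$-games. This holds when all penalties equal one, $c$ is integral with $\|c\|_1=O(n)$, and $x^0$ is optimal for $c$. The range $[l,u]$ may be any interval that contains $c^Tx^0$.*

**Remark 1.** Unless P = NP, no polynomial algorithm therefore estimates OPT with additive error below $\gamma\|c\|_1/2$. Lemma 4 places no sign restriction on $d$, so Theorem 1 also holds if adjusted opening costs may be negative.

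### 3.2. Solution Algorithm Based on a Linear Programming Reformulation

Now suppose that $\Gamma$ is not obstructed. The absence of links restricts all plans, although links are defined only on adjacent pairs.

**Lemma 5.** (i) *If $\Gamma$ has no project link, then no plan contains both a project slot and a facility slot. Moreover, the sets of project slots in two plans of one type are equal or disjoint.*

(ii) *Suppose that $\Gamma$ has no facility link and no bridge. If a plan contains a facility slot that some plan of the same type omits, then it contains no other nonprivate slot.*

Suppose that $\Gamma$ has a project conflict. Then it has no project link, and Lemma 5(i) applies. Call the distinct nonempty project sets of the plans of a player its *blocks*. Join two projects if they lie in a common block of some player, and call the connected components *classes*. A class is *unusable* if it contains two different blocks of one player. If $\Gamma$ has no project conflict, we declare nothing unusable.

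Blocks can be found in polynomial time. For a project $i$ of player $j$, take any point of the face $\{p\in\operatorname{conv}M_j:p_i=1\}$, if this face is nonempty. Its project coordinates are the incidence vector of the block that contains $i$.

Let $\mathcal R=\{x:\tilde Ax\ge\tilde B\}$ be the polyhedron defined by
$$
\begin{aligned}
&A_jp_j\ge B_j\ \ (j\in N),\qquad z\ge0,\\
&p_{ji}=z_i\ \text{ for projects }i\text{ of }j,\qquad p_{ji}\le z_i\ \text{ for facilities }i\text{ of }j,\\
&z_i=0\ \text{ for projects in unusable classes}.
\end{aligned}\tag{5}
$$
The facility variables have no upper bounds. Although $\mathcal R$ may have fractional vertices, covers can reproduce them.

**Lemma 6.** *Let $\Gamma$ be unobstructed. Every aggregate lies in $\mathcal R$. Conversely, for every point of $\mathcal R$ there is an aggregate whose facility variables $z_i$ are no larger and whose other coordinates are the same.*

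By Lemmas 1 and 6, a vector $d$ with nonnegative opening costs stabilizes $x^0$ exactly when $d^Tx\ge d^Tx^0$ on $\mathcal R$. This inequality itself forces nonnegative opening costs, because facility variables can be raised without limit in $\mathcal R$. We now dualize, as in Reformulation LP2 of Liu et al. (2024). By strong duality, the CIOP is equivalent to
$$
\begin{aligned}
\min\ \ &\omega^T(d^++d^-)\\
\text{s.t. }\ &d=c+d^+-d^-,\qquad \tilde A^T\eta=d,\qquad \tilde B^T\eta\ge d^Tx^0,\\
&l\le d^Tx^0\le u,\qquad d^+,d^-,\eta\ge0.
\end{aligned}\tag{6}
$$

**Algorithm 1** (Solving the CIOP for an Unobstructed Family)

*Step 1.* If $\Gamma$ has a project conflict, compute the blocks and the unusable classes.

*Step 2.* Form the system (5).

*Step 3.* Solve (6), and return $d$ or report infeasibility.

The program (6) has polynomial size, and further linear constraints on $d$ can be appended to it. This proves the next theorem.

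**Theorem 2.** *Let $\Gamma$ be unobstructed. For $\Gamma$-games with nonnegative opening costs and with the convex hulls of the types given by inequalities, Algorithm 1 solves the CIOP in polynomial time. This remains true when $d$ must satisfy any further explicitly given linear constraints.*

For every $\Gamma$, deciding whether $\mathrm{OPT}\le K$ is in coNP, by the argument that Greco et al. (2011) use for the core. By (2), the question is the feasibility of a finite linear system in $(d,d^+,d^-,\alpha)$. If the system is infeasible, Helly's theorem gives an infeasible subsystem of polynomial size. Each of its coalition inequalities is certified by a pair $(S,x)$. Together with Theorems 1 and 2, this gives the classification.

**Theorem 3 (Dichotomy).** *Fix any family $\Gamma$ of types, and consider the CIOP on $\Gamma$-games with nonnegative opening costs, encoded as in Section 2.2. If $\Gamma$ is not obstructed, the CIOP is solvable in polynomial time. If $\Gamma$ is obstructed, its decision version is strongly coNP-complete, and the gap problem of Theorem 1 is NP-hard.*

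### 3.3. Feasibility for Unrestricted IM Games

Program (6) also decides feasibility. For general IM games, Liu et al. (2024, Theorem 5) give a feasibility criterion in terms of assignable inequalities. No exact criterion can be tested in polynomial time unless P = NP, even when every coalition's problem is trivial.

In SET SPLITTING, we are given a nonempty family $\mathcal C$ of nonempty subsets of $N$, with $n\ge2$. The question is whether some $S$ *splits* $\mathcal C$, that is, meets every member and contains none. This problem is NP-complete (Garey and Johnson 1979, problem SP4). Define
$$X(S)=\{x\in\{0,1\}:\ x\ge1-|S\cap C|,\ \ x\ge|S\cap C|-|C|+1\ \text{ for all }C\in\mathcal C\}.$$
These constraints are linear in $y(S)$. The value $1$ is always feasible, and $0$ is feasible exactly when $S$ splits $\mathcal C$. In particular, $X(N)=\{1\}$. Take $c=x^0=\omega=1$.

If no set splits $\mathcal C$, every coalition has cost $1$, and equal sharing is in the core. Now suppose that $S$ splits $\mathcal C$. Then $N\setminus S$ does too. For $d>0$, these two coalitions force $\alpha(N)\le0<d$. For $d<0$, the singletons force $\alpha(N)\le nd<d$. Thus only $d=0$ stabilizes $x^0$, and we obtain the following.

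**Theorem 4.** *For IM games with a single binary variable and $c=x^0=\omega=1$, deciding whether the CIOP is feasible is coNP-hard when $l=u=1$. When $[l,u]=[0,1]$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}=\|c\|_1$.*

The second gap is the largest possible for unit penalties and $0\in[l,u]$, because $d=0$ is then always feasible.

## 4. Applications to Two Families of IM Games

### 4.1. Matching and Packing Games

For $1\le\beta\le\kappa$, let $P(\kappa,\beta)$ be the type with $\kappa$ project slots whose plans are the sets of at most $\beta$ slots. These types give hypergraph matching games with vertex capacities. The type has a conflict exactly when $\beta<\kappa$, because two $\beta$-sets that differ by an exchange are adjacent, whereas the edges of a cube change one coordinate. It has a link exactly when $\beta\ge2$, because $\{a,b\}$ is adjacent to $\{b\}$.

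**Corollary 1.** *For a family of types $P(\kappa,\beta)$, the CIOP is polynomial if every type has $\beta=1$ or every type has $\beta=\kappa$. Otherwise, it is hard in the sense of Theorem 1.*

The corollary also holds when only projects carry costs. For the algorithm, freeze all local costs $r_j$ at zero. For hardness, use $p_{ji}=z_i$ to move each local cost onto its project. This does not increase $\|c\|_1$, and the proof of Lemma 4 is unchanged. The case $\beta=1$ contains the WM game.

### 4.2. Facility Location Games

For $1\le\beta\le\kappa$, let $F(\kappa,\beta)$ be the type with $\kappa$ facility slots whose plans are the sets of exactly $\beta$ slots. The value $\beta=1$ gives the UFL game, and larger values give fault-tolerant location games. Service costs need not be metric or nonnegative. The type has a conflict exactly when $\beta<\kappa$, and a link exactly when $2\le\beta<\kappa$.

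**Corollary 2.** *For a family of types $F(\kappa,\beta)$ and nonnegative opening costs, the CIOP is polynomial if every type has $\beta\in\{1,\kappa\}$. Otherwise, it is hard in the sense of Theorem 1. In particular, it is hard when every customer needs two of three candidate sites.*

The polynomial case includes games in which violated coalition constraints are hard to find.

**Example 1.** Consider the family $\{F(2,1),F(2,2)\}$ of Section 1.1. Given a graph $G$ and $0\le K\le|E(G)|$, create a facility of cost $\deg(v)+1$ for each vertex $v$, and a facility $t$ of cost $|E(G)|-K$. For each vertex $v$, one player needs both $t$ and $v$ and is charged $\deg(v)$. For each edge, one player needs one of its ends and is charged $1$. Local costs are zero.

With $t$ closed, no solution has negative net cost. With $t$ open, the best net cost for a set $W$ of open vertices is $|W|-K$ plus the number of edges not covered by $W$. Thus some coalition objects exactly when $G$ has a vertex cover of size less than $K$. Even so, Theorem 2 solves the CIOP for this family.

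Projects and facilities can also be combined. If every plan contains at most one item, there are no links or bridges. The CIOP is therefore polynomial when each player either joins one project or uses one facility, a model that contains both the WM and the UFL game.

## 5. Conclusion

For games built from joint projects and shared facilities with nonnegative opening costs, the edges of the players' polytopes determine the complexity of cost adjustment. One linear program solves every unobstructed family. Every obstructed family is hard to approximate within some constant fraction of the norm of the cost vector, even when an optimal cooperation scheme is supplied.

Two restrictions suggest further work. First, our reduction uses items shared by many players. If each project has only two participants, the results on $b$-matching games cited in Section 1.2 suggest a different boundary. Second, our facilities are uncapacitated. Capacities couple players through sums of variables, and a classification for such games remains open.

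## Appendix. Proofs

### Proof of Lemma 1

Consider maximizing $\alpha(N)$ subject to the inequalities in (2). This program is feasible, and its value is at most $d^Tx^0$. The vector $d$ stabilizes $x^0$ exactly when the value equals $d^Tx^0$. The dual program minimizes $d^T\bar x$ over all covers, so the claim follows from strong duality. ∎

### Proof of Lemma 2

*Pricing an edge.* Let $p,p'$ be adjacent plans of a type $M$. Their edge is a face of a rational polytope and contains no other plan. Hence there is an integer affine function $h$ that vanishes at $p,p'$ and is at least $1$ on every other plan.

Given integers $\delta,\delta'$, choose a coordinate in which $p$ and $p'$ differ. Let $\ell$ be the affine function of that coordinate with $\ell(p)=\delta$ and $\ell(p')=\delta'$. It takes only these two values on $M$. The price
$$[\delta,\delta';L]:=\ell+(|\delta|+|\delta'|+L)\,h$$
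equals $\delta$ at $p$, equals $\delta'$ at $p'$, and is at least $L$ on all other plans. We use at most two fixed edges, so the coefficient bounds follow.

Below, $a,b$ are the slots in Definition 2. Every other nonprivate slot receives its own new item of cost zero, which places no restriction on the choice of plan.

*Reward from a link.* Assign $a$ to $v$ and $b$ to $t$, and use the price $[-\rho,0;0]$. Only $p$ can have a negative price, and it requires $z_t=z_v=1$. If $z_t=1$, use $p$ when $z_v=1$ and $p'$ when $z_v=0$. The latter is consistent with $z_t=1$ because $b$ is a facility slot or $b\in p'$.

*Choose from a project conflict.* Assign $a,b$ to $v,v'$, and use $[0,0;L]$. The plans $p,p'$ realize the two cases with $z_v\ne z_{v'}$, and neither is available when $z_v=z_{v'}$.

*Exclude from a project conflict.* Use the same assignment. Let $h_0\ge1$ be the minimum of $h$ over plans that omit both $a$ and $b$. Such plans exist by the definition of a type. Price each plan $o$ at
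$$L\big(h(o)+h_0(o_a+o_b-1)\big).$$
For each of the patterns $(o_a,o_b)=(0,0),(1,0),(0,1)$, the minimum price is $0$. For $(1,1)$, the price is at least $L$. If $z_v=z_{v'}=1$, the player must be active with this pattern.

*Serve from a facility conflict.* Assign $a,b$ to $v,v'$, and use $[-\rho,-\rho;L]$. The plan $p$ is available exactly when $z_v=1$, and $p'$ exactly when $z_{v'}=1$. All three properties follow.

These constructions settle (O1) and (O2). They also settle (O3) with a project conflict, because a bridge is a project link. It remains to treat a bridge together with a facility conflict or a mixed conflict. We show that this gives the facility case.

*Relay from a bridge.* Assign $a$ to a project $e$ and $b$ to a facility $v$, and use $[0,0;L]$. Call this player $\mathrm{Relay}(e,v;L)$. If $z_e=1$ and $z_v=0$, it must be active and can use neither $p$ nor $p'$. Thus every state costs at least $Lz_e(1-z_v)$. If $z_e\le z_v$, a full state costs $0$: use $p$ when $z_e=1$ and $p'$ when $z_e=0$.

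*Reward for a facility from a bridge.* Take a new project $e$ of cost zero. Build $\mathrm{Reward}(t,e;\rho)$ from the bridge, viewed as a project link, and add $\mathrm{Relay}(e,v;\rho)$. Every state costs at least
$$-\rho z_tz_e+\rho z_e(1-z_v)\ge-\rho z_tz_v.$$
When $z_t=1$, a full state with $z_e=z_v$ attains the bound.

*Serve from a mixed conflict and a bridge.* Order the conflict so that $a$ is its project slot. Assign $a$ to a new project $e$ of cost zero and $b$ to $v$. Use the price $[-\rho,-\rho;L]$, and add $\mathrm{Relay}(e,v';L)$. Every state costs at least $-\rho$.

If $z_v=1$, the plan $p'$ with $z_e=0$ gives a full state of cost $-\rho$. If $z_{v'}=1$, the plan $p$ with $z_e=1$ does so. Finally, suppose that $z_v=z_{v'}=0$. If the first player is inactive, the cost is nonnegative. If it is active, it cannot use $p'$. It either uses $p$, so that the relay pays at least $L$, or pays at least $L$ itself. The cost is then at least $L-\rho\ge0$. ∎

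### Proof of Lemma 3

(i) In the project case, the bounds of Lemma 2 and the item costs sum to
$$z_t(k-w(U))+|E[U]|\ \ge\ z_t\varphi(U).$$
In the facility case, they sum to
$$|E(G)|\,z_t+\sum_{v\in V(H)}\big(w_v+(1-z_t)\deg_H(v)\big)z_v-\big(|E(H)|-|E[U]|\big).$$
The last term counts the edges with an open end, and their number is at most $\sum_v\deg_H(v)z_v$. The expression is therefore nonnegative when $z_t=0$. When $z_t=1$, it equals $\varphi(U)$, because $w(V(H))=m+k$ and $|E(H)|=|E(G)|+m$.

In both cases, if $z_t=1$ and $U$ is independent, each gadget attains its bound in a full state. The total is $k-w(U)$.

(ii) In the project case, all three gadgets have nonnegative cost. The values $(z_s,z_{s'},z_{s''})=(1,0,0)$ admit a full state of cost $0$. Consider a full state with $z_s=0$. If $z_{s'}=0$ or $z_{s''}=0$, a Choose gadget pays at least $m$. Otherwise the Exclude gadget does.

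In the facility case, the item costs and the two gadgets at $s$ contribute at least
$$2mz_s+mz_{s'}+mz_{s''}-m\max\{z_s,z_{s'}\}-m\max\{z_s,z_{s''}\}=mz_s(z_{s'}+z_{s''}),$$
and the third gadget has nonnegative cost. The values $(0,1,1)$ admit a full state of net cost $0$. Consider a full state with $z_s=1$. If $s'$ or $s''$ is open, the displayed bound is at least $m$. Otherwise the third gadget pays at least $m$.

(iii) In the project case, each gadget at $i$ has exactly one terminal of value $1$, so it has a full state of cost $0$. In the facility case, the net cost is $2m-m-m=0$ for $i=s$, and $m-m+0=0$ for $i=s',s''$. In both cases the third gadget has both terminals equal to zero and can be idle. ∎

### Proof of Lemma 4

On $X(N)$, net cost differs from cost by the constant $\alpha(N)$. Take any $x\in X(N)$. If $s$ is selected, both parts have nonnegative net cost by (4) and Lemma 3. Otherwise, the main part has net cost at least $-m$, and the triangle has net cost at least $m$. Since $x^0$ has net cost zero, it is optimal.

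If $\operatorname{ind}(G)\le k$, then $\varphi\ge0$ by (4). Every solution of every coalition then has nonnegative net cost, so $\alpha$ satisfies (2) for $d=c$.

Now let $W$ be an independent set of $G$ with $|W|\ge k+\varepsilon m$. Lemma 3(i) gives full states of the main part that select $\{s\}$ and $W$, with net costs $0$ and $k-|W|$. Exactly one of them has $z_s=1$. Combine that state with $\tau_s$, and combine the other with the idle triangle. Form two more solutions by combining $\tau_{s'}$ and $\tau_{s''}$ with the idle main part.

Every player is active in exactly two of these four solutions. Giving each the weight $1/2$ therefore yields a cover, and its aggregate satisfies
$$c^T(\bar x-x^0)=c^T\bar x-\alpha(N)=\tfrac12(k-|W|)\le-\tfrac12\varepsilon m.$$
All four solutions and $x^0$ are binary, so $\|\bar x-x^0\|_\infty\le2$. If $d$ stabilizes $x^0$, Lemma 1 gives
$$0\le d^T(\bar x-x^0)\le-\tfrac12\varepsilon m+2\|d-c\|_1.$$
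Hence $\|d-c\|_1\ge\varepsilon m/4$. ∎

### Proof of Lemma 5

A vertex that does not minimize a linear function over a polytope has an improving neighbor. Hence, if a plan $p$ contains a slot $a$ that some plan omits, then a plan $p'$ adjacent to $p$ omits $a$.

(i) This observation applies to every project slot $a\in p$. A facility slot in $p$ would then give a project link.

Next, fix a project slot $b$, and consider the face of plans that contain $b$. If the ends of an edge of this face differed in a project slot $a$, then $a,b$ would form a project link. The graph of a face is connected. Thus all plans that contain $b$ have the same project slots.

(ii) Let $a\in p$ be the facility slot, and let $p'$ be an adjacent plan that omits it. Suppose that $b\in p$ is another nonprivate slot. If $b$ is a facility slot or $b\in p'$, there is a facility link. Otherwise $b$ is a project slot in $p\setminus p'$, and there is a bridge. Both are excluded. ∎

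### Proof of Lemma 6

*Aggregates lie in $\mathcal R$.* In a cover, each player is active with total weight one, so its aggregate plan lies in $\operatorname{conv}M_j$. The coupling constraints are homogeneous and are preserved by nonnegative sums. If $\Gamma$ has a project conflict, then in any solution $z$ is constant on each block and hence on each class. It is zero on an unusable class, because no plan contains two blocks.

*A chain decomposition.* For the converse, we use a version of the decomposition into nested sets that underlies the Lovász extension (Lovász 1983). Fix a set $D$ of coordinates and signs $\sigma_i\in\{1,-1\}$. Write $p\succeq p'$ if $\sigma_ip_i\ge\sigma_ip'_i$ for all $i\in D$.

> **Claim.** If the ends of every edge of a polytope are comparable, then every point of the polytope is a convex combination of vertices that form a chain.

To prove the claim, choose a vertex $o$ that maximizes $\sum_{i\in D}\sigma_io_i$. By comparability and maximality, $o\succeq o'$ for every neighbor $o'$. The polytope lies in $o$ plus the cone of the directions $o'-o$, so $o$ dominates all its points. Any point other than $o$ lies on a segment from $o$ to a proper face. The edges of that face are edges of the polytope, and induction on the dimension proves the claim.

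*Schedules.* Fix $(\bar z,\bar p)\in\mathcal R$, and write each $\bar p_j$ as a convex combination $\sum_{p\in M_j}\mu_j(p)\,p$. We build a piecewise constant schedule of feasible solutions over finitely many time intervals, with these properties:

- each player $j$ is active for total time one, and its plan integrates to $\bar p_j$;
- each facility $i$ is open for total time at most $\bar z_i$.

Project variables then integrate to $\bar z_i$, because every project has a participant. After deleting the times at which no player is active, the durations are the weights of the required cover.

*Step 1, performed only if $\Gamma$ has a project conflict.* Lemma 5(i) applies. For a block $\Pi$ of player $j$ and any $i\in\Pi$, the plans of $j$ with project set $\Pi$ have total weight $\bar p_{ji}=\bar z_i$. Thus $\bar z$ has a common value $\bar z_Q$ on each class $Q$.

For each class with $\bar z_Q>0$, reserve an interval of that length. During it, the projects in $Q$ have value $1$ and all other items have value $0$. The class is not unusable, so each player has at most one block in $Q$. A player with such a block runs through the corresponding plans, each for time $\mu_j(p)$, and this fills the interval. All other players are inactive.

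These plans use no facilities. Every participant $j$ of a project $i\in Q$ has $\bar p_{ji}>0$, so it has a block in $Q$ and that block contains $i$. The schedule is therefore feasible. It uses all the weight of the plans that contain projects.

*Step 2, performed only if $\Gamma$ has a facility conflict.* There is no facility link and no bridge, so Lemma 5(ii) applies. Let $T$ be the set of facilities that belong to every plan of some player. Then $\bar z_i\ge1$ for $i\in T$. A plan that contains a facility $i\notin T$ contains no other item.

For each facility $i\notin T$, reserve an interval of length $\bar z_i$ during which $i$ is the only item of value $1$. Each player $j$ runs through its plans that contain $i$, each for time $\mu_j(p)$, and is otherwise inactive. This takes time $\bar p_{ji}\le\bar z_i$. No plan is scheduled twice in Steps 1 and 2.

*Step 3.* The unscheduled plans of player $j$ lie in a face $\Phi_j$ of $\operatorname{conv}M_j$. On this face, all project coordinates vanish if Step 1 was performed, and all coordinates of facilities outside $T$ vanish if Step 2 was performed. Let $\theta_j\le1$ be the total weight of these plans, and let $\hat p_j$ be their weighted sum.

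Let $D$ contain all projects if Step 1 was skipped, and all facilities if Step 2 was skipped. No plan scheduled so far contains an item of $D$, so $\hat p_{ji}=\bar p_{ji}$ for $i\in D$. Choose signs as follows.

- If both steps were skipped and $\Gamma$ has a mixed conflict, set $\sigma_i=1$ for projects and $\sigma_i=-1$ for facilities. An edge with incomparable ends would be a project conflict, a facility conflict, or a bridge. The first two are absent because both steps were skipped, and the third is absent because (O3) fails.
- In all other cases, set $\sigma_i=1$ for every $i\in D$. An edge with incomparable ends would be a conflict between two items of $D$, and no such conflict exists.

The claim thus applies to $\Phi_j$. For each $j$ with $\theta_j>0$, decompose $\hat p_j/\theta_j$ along a chain of vertices of $\Phi_j$. On one new interval $[0,1)$, let $j$ run through this chain in decreasing order during $[0,\theta_j)$, with durations proportional to the coefficients.

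If $\sigma_i=1$, player $j$ uses its item $i\in D$ exactly during $[0,\bar p_{ji})$. If $\sigma_i=-1$, then $\theta_j=1$, and $j$ uses $i$ exactly during $[1-\bar p_{ji},1)$. Give each item of $D$ the value $1$ exactly when some player uses it. All participants of a project $i\in D$ use it during the same interval $[0,\bar z_i)$. A facility $i\in D$ is open for time $\max_j\bar p_{ji}\le\bar z_i$.

If Step 2 was performed, also keep the facilities of $T$ open throughout $[0,1)$, which is allowed because $\bar z_i\ge1$. All remaining items have value $0$, and no plan in any $\Phi_j$ uses them. The schedule is feasible and has the required totals. ∎
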